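**Methodology article**

Claude

*Autonomous unpublished manuscript*

# A sharp threshold for detecting multivariate differentially expressed genes in sparse Markov networks

## Abstract

**Background:** A gene is multivariate differentially expressed (MDE) if it depends on the class label given some set of other genes. The Recursive Independence Test (RIT) finds these genes in the large-sample limit for positive distributions satisfying composition and weak transitivity (PCWT). This leaves open how many arrays are needed.

**Results:** We study PCWT data on $n$ genes generated by discrete pairwise Markov networks with degree at most $\Delta\ge3$ and potentials bounded by $\beta$. The task is to report every gene whose relevance exceeds a small fixed constant, and no gene that is not MDE. We prove that the worst-case sample size changes abruptly at $(\Delta-1)\tanh\beta=1$.

- At or below this threshold it has order $\log n$, and is attained in polynomial time, however many variables are unmeasured.
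- Above it, with all variables measured and at most $m$ MDE genes, its order lies between $m$ and $m\log n$, and equals $m\log n$ for $m\le n^{0.49}$. RIT with a fixed cutoff attains the upper bound.
- Above it, with no limit on the numbers of MDE genes and unmeasured variables, it is exponential in $n$. If one-way functions secure against circuits exist, then $n^\gamma$ unmeasured variables already rule out polynomial time, for any $\gamma>0$.

**Conclusion:** In these models, interaction strength decides whether MDE genes can always be found from logarithmically many arrays. The PCWT property alone does not.

## Background

A gene can be informative about a biological condition even when its own distribution is the same in both classes. Nilsson, Peña, Björkegren and Tegnér [1] formalized this through the relevance notion of Kohavi and John [2], which ranges over all conditioning sets. They proved that, for PCWT distributions, a recursion of pairwise tests is consistent [1,3]. They also argued that this class suits cellular networks, since it tolerates unmeasured and experimentally fixed variables. Related descriptions of the relevant variables appear in [4,5].

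These results do not quantify power. The purpose of RIT was to analyse studies with far fewer arrays than genes, and its authors left the sample size requirement open.

Work on Markov networks addresses neighbouring questions. Sufficiently strong edges of a sparse, fully measured network can be recovered from $O(\log n)$ samples [6,7], although some simple algorithms fail when interactions are strong [8]. Testing whether all variables are independent takes $\Omega(n)$ samples even when interactions are weak [9]. Neither result settles MDE detection, where weak edges matter only if they jointly make one gene strongly relevant.

The threshold we find is the uniqueness threshold of the Ising model on a tree. Such thresholds are known to govern the computational cost of counting [10–12] and of identity testing [13]. Circuits have also been embedded in Markov networks to prove hardness of other tasks [14,15].

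Here we show that this threshold governs the amount of data needed to detect individual MDE genes, by any method and over any finite alphabet. We also show that RIT is optimal, or within a logarithm of optimal, for fully measured networks above the threshold.

## Theoretical background

We observe $l$ independent copies of $(Y,X_1,\dots,X_n)$, where $n\ge2$ and $Y=X_0\in\{-1,+1\}$. The dependence between two variables given a set $S$ of others is measured by

$$\rho(i,j\mid S)=\sum_{x_S}p(x_S)\sum_{x_i,x_j}\big|p(x_i,x_j\mid x_S)-p(x_i\mid x_S)\,p(x_j\mid x_S)\big|. \tag{1}$$

For $\pm1$ variables this equals $\mathbb E|\mathrm{Cov}(X_i,X_j\mid X_S)|$. The *relevance* of gene $j$ is $\rho_j=\max_S\rho(0,j\mid S)$, with the maximum over all sets of other genes (compare [16]). The MDE genes are $M=\{j:\rho_j>0\}$, and we put $M_\varepsilon=\{j:\rho_j\ge\varepsilon\}$ for $0<\varepsilon\le1$.

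Fix $\Delta\ge3$, $q\ge2$ and $\beta>0$, and let $\tau=\tanh\beta$. A *network* is a distribution

$$p(z)\propto\exp\Big(\sum_u\phi_u(z_u)+\sum_{uv\in E}\phi_{uv}(z_u,z_v)\Big),\qquad|\phi_u|,|\phi_{uv}|\le\beta, \tag{2}$$

on a finite graph of maximum degree at most $\Delta$, with at most $q$ states per node. The label and the genes are distinct nodes. Every other node is *unmeasured*, and is either ignored or fixed to a constant. This is also a Bayesian network with ignored and fixed variables, the setting of [1]: give the endpoints of each edge a common child and fix its value.

Let $\mathcal P(n,m,h)$ consist of the PCWT distributions obtained in this way with $|M|\le m$ and at most $h$ unmeasured nodes. Here $1\le m\le n$ and $0\le h\le\infty$. PCWT means strict positivity and two implications:

- *Composition:* $A\perp B\mid S$ and $A\perp B'\mid S$ imply $A\perp B\cup B'\mid S$.
- *Weak transitivity:* $A\perp B\mid S$ and $A\perp B\mid S\cup\{v\}$ imply $A\perp v\mid S$ or $v\perp B\mid S$.

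By Theorem 1 of [1], $M\cup\{0\}$ is then a connected component of the graph of marginal dependencies. Composition gives

$$(Y,X_M)\ \text{is independent of the remaining genes.} \tag{3}$$

Our upper bounds use PCWT only through (3). For positive binary distributions, (3) holds automatically [4].

A procedure *succeeds* on a class if, for every member, its output satisfies $M_\varepsilon\subseteq\hat M\subseteq M$ with probability at least $0.9$. Let $l^*(n,m,h)$ be the smallest sample size at which some procedure succeeds on $\mathcal P(n,m,h)$. Positive constants $c,C$ depend only on $\Delta,q,\beta$, and $C_\varepsilon$ may also depend on $\varepsilon$.

## Results

### The algorithm

For an integer $k\ge0$, set

$$\eta=q^{k+2}\sqrt{\log\!\big(20\,(q(n+1))^{k+2}\big)\big/(2l)}.$$

The algorithm $\mathrm{RIT}_k$ links two measured variables $i,j$ if the empirical value of $\rho(i,j\mid S)$ exceeds $4\eta$ for some set $S$ of at most $k$ other measured variables. It reports the genes connected to $Y$. For fixed $k$ it runs in polynomial time.

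Thus $\mathrm{RIT}_0$ is the recursion of [1] with a fixed cutoff in place of its p-value correction. For $k>0$ it adds low-order tests of the kind used in [6]. Under (3), the probability of any false discovery is at most $0.1$ at every sample size.

### Power of marginal tests

Composition says that pairwise independence implies joint independence. Finite samples require a quantitative version.

**Theorem 1** *For every network and every partition of its nodes into $A$ and $B$, the mutual information satisfies*

$$I(Z_A;Z_B)\le C\sum_{uv\in E:\ u\in A,\ v\in B}\rho(u,v\mid\emptyset)^2 .$$

*Consequently, for every $\beta$, $\mathrm{RIT}_0$ succeeds on $\mathcal P(n,m,0)$ when $l\ge Cm\,\varepsilon^{-2}\log n$.*

All theorems are proved in Additional file 1. The inequality needs no faithfulness assumption. Its version without the squares is standard [9,17], and would give a sample size quadratic in $m$.

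### Weak interactions

**Theorem 2** *Let $(\Delta-1)\tau\le1$ and $\varepsilon\le\tau$. For all $m$ and $h$,*

$$c\,\varepsilon^{-2}\log n\le l^*(n,m,h)\le C_\varepsilon\log n .$$

*The upper bound is attained by $\mathrm{RIT}_k$, with $k$ depending only on $\Delta,\beta,\varepsilon$. If $h=0$, one may take $k=\Delta-1$ and $C_\varepsilon=C\varepsilon^{-2}$.*

The critical value is included, and the conditioning sets defining $M_\varepsilon$ may be arbitrarily large.

### Strong interactions

In the next three theorems, $\varepsilon_0>0$ depends only on $\Delta$ and $\beta$.

**Theorem 3** *Let $(\Delta-1)\tau>1$ and $\varepsilon\le\varepsilon_0$. Then*

$$c\,m\log(2+n/m^2)\le l^*(n,m,0)\le Cm\,\varepsilon^{-2}\log n .$$

For fixed $\varepsilon$, $\mathrm{RIT}_0$ is therefore minimax optimal up to a constant when $m\le n^{0.49}$, and up to a factor $\log n$ always. Above the threshold, one node can be correlated with a large module. Many undetectably weak links between two modules can then add up to a strong conditional dependence between two single nodes.

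### Unmeasured variables

**Theorem 4** *Let $(\Delta-1)\tau>1$ and $\varepsilon\le\varepsilon_0$. Then*

$$c\,\min\{h,2^m\}^{c}\le l^*(n,m,h)\le C_\varepsilon\min\{(n+h)\log(n+h),\ q^n\}.$$

For $m=n$ and fixed $\varepsilon$, Theorems 3 and 4 give $l^*=\min\{n+h,2^n\}^{\Theta(1)}$. The sample size thus grows with the part of the network that is never observed. Even when that part is small, the computation can be infeasible.

**Theorem 5** *Let $(\Delta-1)\tau>1$, $\varepsilon\le\varepsilon_0$ and $0<\gamma\le1$. If there are one-way functions secure against polynomial-size circuits, then no procedure with running time polynomial in $n$ succeeds on $\mathcal P(n,n^\gamma,n^\gamma)$ for all large $n$.*

**Table 1: Order of the minimax sample size for small fixed $\varepsilon$.**

| Setting | $(\Delta-1)\tau\le1$ | $(\Delta-1)\tau>1$ |
|---|---|---|
| $h=0$, $m\le n^{0.49}$ | $\log n$ | $m\log n$ |
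| $h=0$, $m=n$ | $\log n$ | between $n$ and $n\log n$ |
| $h=\infty$, $m=n$ | $\log n$ | $2^{\Theta(n)}$ |

## Discussion

The PCWT property survives when variables go unmeasured, and so does the consistency of RIT. Theorems 2–4 show that sample efficiency survives only up to the threshold. Beyond it, unmeasured variables raise the requirement from nearly linear to exponential within the PCWT class.

Nilsson et al. regarded network inference as harder than MDE detection. Theorem 3 shows that the order can be reversed. In a fully measured binary network, all couplings can be estimated to any fixed accuracy from $O(\log n)$ samples at every $\beta$ [7]. Finding the genes of fixed relevance can take $\Omega(n)$.

Our results are worst-case statements about discrete, pairwise, bounded-degree models, and the constants are not intended for study design. The lower bounds in Theorem 3 use couplings of order $m^{-1/2}$, so they do not apply if every edge is assumed to have a fixed minimum strength. We have not closed the logarithmic gap for large $m$, nor found the exponents in Theorem 4.

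## Conclusion

In sparse pairwise Markov networks with PCWT data, all genes above a small fixed relevance can be detected from $O(\log n)$ arrays exactly when $(\Delta-1)\tanh\beta\le1$. Above this value, pairwise recursion is close to the best possible method when the whole network is measured. When enough of it is unmeasured, every method needs exponentially many arrays in the worst case.

## Methods

A *spin* is a $\pm1$ variable. An *Ising model* has potentials $J_{uv}z_uz_v$ (couplings) and $J_uz_u$ (fields). A *binary network* is an Ising model obeying the bounds $\Delta$ and $\beta$. We write $\|\cdot\|$ for the $L^1$ norm, so total variation distance is $\frac12\|\cdot\|$.

### Published results used

**(F1)** For $p>1/(\Delta-1)$, bond percolation with parameter $p$ on a random $\Delta$-regular graph has a component of linear size with probability tending to one [18, Theorem 3.2 and the following remark].

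**(F2)** In an Ising model with no fields and all couplings equal to $\beta$, $\mathbb E Z_uZ_v$ is at least the probability that $u$ and $v$ are connected in percolation with parameter $\tau$. This follows from the random-cluster representation and its comparison inequality [19].

**(F3)** Suppose $(\Delta-1)\tanh J>1$ and $e^{-2J}$ is rational. There are $0<q^-<q^+<1$ with the following property. For all $L$ and $\delta$, some graph of maximum degree $\Delta$ and size polynomial in $L/\delta$ has $L$ nodes of degree below $\Delta$ whose joint law, under couplings $-J$ and no fields, is pointwise within a factor $e^{\pm\delta}$ of
$$\tfrac12\mathrm{Ber}(q^+)^{\otimes L}+\tfrac12\mathrm{Ber}(q^-)^{\otimes L}.$$
This is [12, Lemma 9], restricted to the positive terminals. It builds on Sly's gadget [11].

**(F4)** Given a finite family $\mathcal F$ and $l$ samples from $P$, the minimum distance estimate satisfies $\|\hat P-P\|\le3\min_{Q\in\mathcal F}\|Q-P\|+C\sqrt{\log|\mathcal F|/l}$ with probability at least $0.9$ [20].

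**(F5)** Under the assumption of Theorem 5, there are circuits $\mathrm{Com}(b,r)$ of size polynomial in $k$, with $b$ a spin and $r\in\{0,1\}^k$, whose output determines $b$. For uniform $(b,r)$, every polynomial-size circuit applied to the output has correlation $k^{-\omega(1)}$ with $b$ [21,22]. This is Naor's commitment scheme with a binding first message fixed.

### Building blocks

Assume in this subsection that $(\Delta-1)\tau>1$.

**Lemma 1 (modules)** *There is $c_0>0$ such that, for all large $t$, some binary network without fields and with at most $t/c_0$ nodes has a root spin $r$ and leaves $p_1,\dots,p_t$ with $\mathbb E[rp_i]\ge c_0$.*

*Proof.* Fix $p\in(1/(\Delta-1),\tau)$. By (F1), for large even $N$ there are a $\Delta$-regular graph on $N$ nodes and a node $r$ with $\sum_{u\ne r}\mathbb P_p(r\leftrightarrow u)\ge cN$. Perform the percolation in two stages. First delete each edge with probability $1-p/\tau$, obtaining $G'$. Then keep each edge of $G'$ with probability $\tau$.

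A simple path ending at $u$ uses only one edge at $u$. Hence, for one of any two edges at $u$, say $e$, a connection avoiding $e$ has probability at least $\frac12\mathbb P_p(r\leftrightarrow u)$. This event is independent of the deletion of $e$. So for some $G'$, the connection probabilities of the nodes of degree below $\Delta$ sum to at least $c'N$. At least $c'N/2$ of them are at least $c'/2$.

Attach a leaf to each such node, put coupling $\beta$ on every edge, and apply (F2). ∎

**Lemma 2 (parity gadget)** *Some binary network on seven nodes has three nodes $x,s,o$ of degree two with joint law proportional to $1+\kappa\,xso$, where $\kappa>0$.*

*Proof.* For small $J>0$, take the potential
$$J\big[a(1+x+s'+o')+b(1+x-s'-o')+ss'+oo'\big].$$
Summing over $a,b$ gives a multiple of
$$\cosh(2J(1+x))+\cosh(2J(s'+o'))\propto1+g(x+s'o'),\qquad g=\tfrac12\tanh^2(2J).$$
Summing over $s',o'$ gives $1+g(x+w\,so)$, with $w=\tanh^2J$. Its logarithm is a constant plus $J_1x+J_2so+Kxso$, where
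$$4K=\log\frac{1-g^2(1+w)^2}{1-g^2(1-w)^2}\ne0,$$
and $J_1,J_2\to0$ as $J\to0$. Add a field $-J_1$ at $x$ and an edge $so$ with coupling $-J_2$. All degrees are at most three. Replacing $x$ by $-x$ if necessary makes $\kappa$ positive. ∎

Next apply (F3) with some $J\le\beta$. Spin-flip symmetry forces $q^++q^-=1$. Attach a leaf with coupling $\beta$ to each of the $L$ nodes, and put $\lambda=\tau(q^+-q^-)$. We call the result a *hub* and these leaves its *ports*.

A *copy* of a spin $W$ is $W\xi$, where $\xi$ is a fresh independent spin of mean $\lambda$. The law of the ports is exactly flip-symmetric. It is within a factor $e^{\pm\delta}$ of the law of $L$ copies of one uniform spin.

**Lemma 3 (simulation)** *Take an Ising model on $s$ spins, on any graph, with parameters bounded by $K\ge1$. Some binary network of size polynomial in $sKL/\delta$ has $sL$ leaves without fields whose law is within a factor $e^{\pm\delta}$ of the law of $L$ copies of each spin.*

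*Proof.* Use one hub of accuracy $\delta/(2s)$ for each spin $W_u$. Suppose first that the ports are exact copies. An edge of coupling $J$ between fresh ports of two hubs contributes, after averaging over those ports, a factor proportional to $1+\lambda^2\tanh(J)W_uW_v$. A field $J$ on a fresh port contributes $1+\lambda\tanh(J)W_u$. So $O(K)$ ports realize each parameter exactly. Leave $L$ ports of each hub unused.

The true unnormalized law is within a factor $e^{\pm\delta/2}$ of this one. Normalizing costs at most another such factor. ∎

## Additional material

### Additional file 1: Proofs of the theorems

#### Preliminaries

For two laws $P,Q$ of $(X_i,X_j,X_S)$,

$$|\rho_P(i,j\mid S)-\rho_Q(i,j\mid S)|\le4\|P-Q\|. \tag{4}$$

Indeed, $\rho_P=\|P-P^*\|$ with $P^*=P(x_i,x_S)P(x_j\mid x_S)$. Replacing the first factor by that of $Q$ costs at most $\|P-Q\|$. Then replacing the second costs at most $2\|P-Q\|$.

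By Hoeffding's inequality and a union bound, with probability at least $0.9$ all empirical marginals on at most $k+2$ variables have $L^1$ error at most $\eta$. We analyse $\mathrm{RIT}_k$ on this event. By (3) and (4), no link leaves $M\cup\{0\}$, so $\hat M\subseteq M$. Moreover,

$$\rho(i,j\mid S)\le8\eta\qquad\text{for } i\in\hat M\cup\{0\},\quad j\notin\hat M\cup\{0\},\quad|S|\le k. \tag{5}$$

**Lemma 4** *Let $P_0$ and finitely many $P_\omega$ be laws of $(Y,X)$ from binary networks with at most $h$ ignored nodes and at most $m$ genes in the component of $Y$. Suppose gene 1 lies outside that component under $P_0$, and $\rho_1>\varepsilon$ under every $P_\omega$. Then a procedure succeeding on $\mathcal P(n,m,h)$ reports gene 1 with probability at most $0.1$ under $P_0$, and at least $0.9$ under each $P_\omega$.*

*Proof.* It suffices to approximate each network by PCWT ones on the same graph. If $S$ does not separate $u$ from $v$, then $\mathrm{Cov}(Z_u,Z_v\mid Z_S=\mathbf1)$ is analytic in the parameters. It is nonzero when the nonzero parameters are exactly the couplings along one path from $u$ to $v$ avoiding $S$. So for almost all parameters, conditional independence coincides with graph separation. Separation satisfies composition and weak transitivity, also on any subset of the nodes. ∎

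For any prior on $\omega$, success therefore requires

$$\|P_0^{\otimes l}-\mathbb E_\omega P_\omega^{\otimes l}\|\ge1.6,\qquad\text{and hence}\qquad\mathbb E_{\omega,\omega'}\big(\mathbb E_0L_\omega L_{\omega'}\big)^l\ge1+1.6^2>e. \tag{6}$$

Here $L_\omega=P_\omega/P_0$, and $\omega,\omega'$ are independent.

#### Proof of Theorem 1

Consider a model (2) of degree at most $\Delta$ whose potentials are bounded by a constant. If each function $f_u$ sums to zero over the states of $u$, then

$$\mathrm{Var}\Big(\sum_uf_u(Z_u)\Big)\ge c\sum_u\sum_xf_u(x)^2. \tag{7}$$

To see this, colour the graph with $\Delta+1$ colours and choose the class contributing most to the right side. Given all other nodes, its members are independent, with state probabilities bounded below. The law of total variance gives (7).

For each edge across the partition, let $\psi_{uv}$ be $\phi_{uv}$ centred to have zero row and column sums. The two differ by functions of single variables. Put
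$$\Psi=\sum_{uv}\psi_{uv},\qquad V=\sum_{uv}\sum_{x,y}\psi_{uv}(x,y)^2 .$$
Let $P$ be the network law and $Q=P_A\otimes P_B$. Then $\log(P/Q)-\Psi$ is a function of $z_A$ plus a function of $z_B$. Therefore

$$D:=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=\mathbb E_P\Psi-\mathbb E_Q\Psi\le\sqrt V\Big(\sum_{uv}\rho(u,v\mid\emptyset)^2\Big)^{1/2}. \tag{8}$$

We claim that $D\ge cV$. For configurations $b,b'$ of $B$, write
$$F=\Psi(\cdot,b)-\Psi(\cdot,b')=\sum_{u\in A}f_u(z_u),\qquad f_u(x)=\sum_v\big[\psi_{uv}(x,b_v)-\psi_{uv}(x,b'_v)\big].$$
The laws $P_\theta\propto e^{\theta F}P(\cdot\mid b')$, $0\le\theta\le1$, have bounded potentials and end at $P(\cdot\mid b)$. By (7),
$$\mathbb E[F\mid b]-\mathbb E[F\mid b']=\int_0^1\mathrm{Var}_\theta F\,d\theta\ge c\sum_{u,x}f_u(x)^2 .$$
Average over independent $b,b'\sim P_B$. The left side becomes $2D$. The right side becomes
$$2c\sum_{u,x}\mathrm{Var}_P\Big(\sum_v\psi_{uv}(x,Z_v)\Big),$$
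which is at least $c'V$ by (7) again. This proves the claim. With (8) and $I\le D$, the inequality follows.

Now take $A=\hat M\cup\{0\}$. At most $\Delta(m+1)$ edges leave $A$, so (5) and Pinsker's inequality give $\|P-Q\|\le C\sqrt m\,\eta$. Genes outside $A$ have relevance zero under $Q$. By (4), their true relevance is below $\varepsilon$ at the stated sample size. ∎

#### Proof of Theorem 2

We use a form of Birkhoff's contraction estimate [23] and the neighbour-by-neighbour telescoping of [10,24].

**Lemma 5** *Let $\nu$ be a distribution, and let $F,G>0$ have ratios of maximum to minimum at most $e^{4b}$ and $e^{4a}$, respectively. Reweighting $\nu$ by $F$ moves it by at most $\tanh b$ in total variation, and*
$$\frac{\nu(FG)}{\nu(F)\,\nu(G)}\le\exp\big(4\,\mathrm{artanh}(\tanh a\tanh b)\big).$$

*Proof.* Put $x=e^{2b}$ and $y=e^{2a}$. After scaling, $F=1+(x^2-1)f$ and $G=1+(y^2-1)g$ with $0\le f,g\le1$. Let $r,s$ be the means of $f,g$. If $r\le s$, then
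$$\frac{\mathrm{Cov}(f,g)}{\nu(F)\nu(G)}\le\frac{r(1-s)}{(1-r+x^2r)(1-s+y^2s)}\le\frac{s(1-s)}{(1-s+x^2s)(1-s+y^2s)}\le\frac1{(x+y)^2}.$$
The case $r>s$ is symmetric.

Taking $y=1$ and $g$ an indicator bounds the increase in any probability by $(x^2-1)/(x+1)^2=\tanh b$. In general, the ratio in the lemma is at most
$$1+\frac{(x^2-1)(y^2-1)}{(x+y)^2}=\Big(\frac{xy+1}{x+y}\Big)^2,$$
which equals the stated bound. ∎

The next two claims allow arbitrary node potentials. They therefore remain valid after conditioning, which only deletes nodes and changes node potentials. Define the strength of an edge by
$$\beta_{uw}=\tfrac14\max\big|\phi_{uw}(x,y)-\phi_{uw}(x',y)-\phi_{uw}(x,y')+\phi_{uw}(x',y')\big|\le\beta .$$
We can pass from conditioning on $Z_u=x'$ to conditioning on $Z_u=x$ one neighbour at a time. The step at $w$ reweights a model on the graph without $u$ by
$$F_w=\exp\big(\phi_{uw}(x,z_w)-\phi_{uw}(x',z_w)\big).$$
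Its ratio of maximum to minimum is at most $e^{4\beta_{uw}}$.

**Claim A.** *Suppose all edges leaving a set $A$ have strength at most $\theta$. For $u\in A$ and $v\notin A$, changing the value of $Z_u$ moves the conditional law of $Z_v$ by at most $\theta\deg u$ in total variation.*

We induct on the number of nodes. A step at $w\notin A$ moves the whole law by at most $\theta$. A step at $w\in A$ moves the law of $Z_w$ by at most $\tau$, and preserves the law of $Z_v$ given $Z_w$. As $w$ now has degree at most $\Delta-1$, this step moves the law of $Z_v$ by at most $\tau(\Delta-1)\theta\le\theta$. Summing over the steps proves the claim.

Next define
$$a_1=(\Delta-1)\beta,\qquad a_{r+1}=(\Delta-1)\,\mathrm{artanh}(\tau\tanh a_r).$$
By strict convexity of artanh, this map sends every $a>0$ strictly below $(\Delta-1)\tau a\le a$. Hence $a_r\downarrow0$, also at the critical value.

**Claim B.** *Let a set $W$ be at distance at least $r\ge1$ from $u$, and let $R(x)$ be the ratio of the probabilities of $Z_u=x$ under two configurations of $W$. Then*
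$$\max R/\min R\le\exp\big(4a_r\deg u/(\Delta-1)\big).$$

Telescoping gives $R(x)/R(x')=\prod_w\nu'_w(F_w)/\nu_w(F_w)$. Here $\nu_w,\nu'_w$ are the laws of $Z_w$ in the intermediate model under the two configurations. For $r=1$, each factor is at most $e^{4\beta}$. For $r>1$, induction shows that $G=\nu_w'/\nu_w$ has ratio of maximum to minimum at most $e^{4a_{r-1}}$. Lemma 5 then bounds each factor by $e^{4a_r/(\Delta-1)}$, proving the claim.

Since $\Delta/(\Delta-1)\le3/2$, Lemma 5 also shows that the two laws of $Z_u$ are within $3a_r$ in $L^1$.

*Upper bound for $h=0$.* Let $k=\Delta-1$ and $A=\hat M\cup\{0\}$. Take an edge $uv$ with $u\in A$, $v\notin A$, and let $S$ be the other neighbours of $u$. The entries of $p(x_u,x_v\mid x_S)$ are bounded below. Their logarithms have the same cross differences as $\phi_{uv}$, while those of the product of the marginals have none. Hence
$$\beta_{uv}\le C\rho(u,v\mid S)\le C\eta$$
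by (5). Applying Claim A after conditioning on any gene set gives $\rho_j\le C\eta$ for every $j\notin A$. This is below $\varepsilon$ when $l\ge C\varepsilon^{-2}\log n$.

*Upper bound for general $h$.* Choose $r$ with $6a_r\le\varepsilon/2$. Let $B$ be the set of genes at distance less than $r$ from $Y$, so that $|B|\le k:=\Delta^r$. By Claim B, for every gene set $U$,
$$\|P(Y\mid X_U)-P(Y\mid X_{U\cap B})\|\le3a_r .$$
Also $\rho(0,j\mid S)=\mathbb E\|P(Y\mid X_{S\cup\{j\}})-P(Y\mid X_S)\|$. Thus $\rho(0,j\mid S)\ge\varepsilon$ forces $j\in B$ and $\rho(0,j\mid S\cap B)\ge\varepsilon/2$. By (5), $\mathrm{RIT}_k$ reports $j$ once $8\eta<\varepsilon/2$.

*Lower bound.* Let $P_0$ be uniform on spins, and let $P_j$ have a single edge, giving correlation $\varepsilon$ between $Y$ and $X_j$. These laws are PCWT, and the event $\hat M=\emptyset$ must distinguish $P_0$ from every $P_j$. With $j$ uniform, (6) reads
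$$1+\big((1+\varepsilon^2)^l-1\big)/n>e .$$
So $l\ge\varepsilon^{-2}\log n$. This argument holds for every $\beta$. ∎

#### Proof of Theorem 3

The upper bound is Theorem 1. Bounded $m$ is covered by the lower bound just proved.

For large $m$, take two identical modules from Lemma 1, with roots $Y,X_1$ and leaves $p_i,\tilde p_i$, $i\le t=\lfloor cm\rfloor$. Choose $c\le1/4$ so small that each construction below has at most $m/2$ non-isolated nodes. All other genes are isolated uniform spins.

*First construction.* Under $P_0$ there are no further edges. Form $2t$ groups of $g=\lfloor n/(4t)\rfloor$ isolated genes outside the modules. Under $P_\omega$, one gene is chosen uniformly from each group, and the chosen genes are named $z_i^+,z_i^-$. Add the potentials
$$Jz_i^+(p_i+\tilde p_i)+Jz_i^-(p_i-\tilde p_i),\qquad\tanh2J=t^{-1/2}.$$
Summing over $z_i^\pm$ gives the constant $4\cosh2J$, so the modules keep their independent laws. Given the modules, the $z_i^\pm$ are independent with means $(p_i\pm\tilde p_i)/(2\sqrt t)$.

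Let $X_S=(z_i^+)_i$ and $T=t^{-1/2}\sum_iz_i^+$. Then $\mathbb E[YT]\ge c_0/2$ and $\mathbb ET^2\le2$. Exchanging the modules shows that $\mathbb E[Y\mid X_S]=\mathbb E[X_1\mid X_S]=:U$. Since $\mathbb E[YX_1]=0$,
$$\rho_1\ge\big|\mathbb E\,\mathrm{Cov}(Y,X_1\mid X_S)\big|=\mathbb EU^2\ge\frac{(\mathbb E[UT])^2}{\mathbb ET^2}\ge\frac{c_0^2}8 .$$

If $\omega,\omega'$ agree in $r$ groups, then $\mathbb E_0L_\omega L_{\omega'}\le(1+1/t)^r$. The second moment in (6) is thus at most $\big(1+(e^{l/t}-1)/g\big)^{2t}$. Success requires
$$l\ge t\log\big(1+g/(2t)\big)\ge t\log(1+n/m^2).$$

*Second construction.* We use a random matching, as in [9], together with parity gadgets that concentrate its effect on one gene. Attach a gadget to each leaf by identifying the leaf with the node $x$. This adds factors $1+\kappa p_is_io_i$ and $1+\kappa\tilde p_i\tilde s_i\tilde o_i$, and defines $P_0$. Under $P_0$, all the $s_i,\tilde s_i$ are independent and uniform.

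For a uniform permutation $\omega$ and $\theta=t^{-1/2}$, add edges so that
$$L_\omega=\prod_i\big(1+\theta s_i\tilde s_{\omega(i)}\big).$$
Summing over $s,\tilde s$ leaves the factors $1+\theta\kappa^2p_i\tilde p_{\omega(i)}o_i\tilde o_{\omega(i)}$. So the modules again keep their independent laws.

Let $X_S=(o,\tilde o)$ and $T=t^{-1/2}\sum_io_i\tilde o_{\omega(i)}$. Then $\mathbb E[YX_1T]\ge\kappa^2c_0^2$ and $\mathbb ET^2\le2$. Flipping both modules shows that $\mathbb E[Y\mid X_S]=0$. With $U=\mathbb E[YX_1\mid X_S]$ we obtain
$$\rho_1\ge\mathbb E|U|\ge\mathbb EU^2\ge\kappa^4c_0^4/2 .$$

Each cycle of length $r$ of $\omega^{-1}\omega'$ contributes a factor $1+\theta^{2r}$ to $\mathbb E_0L_\omega L_{\omega'}$. At most $t/2$ cycles have $r\ge2$. The number $f$ of fixed points satisfies
$$\mathbb Ex^f=\sum_{i=0}^t\frac{(x-1)^i}{i!}\le e^{x-1}\qquad(x\ge1).$$
The second moment in (6) is therefore at most $\exp\big(l/(2t)+e^{l/t}-1\big)$. This is below $e$ when $l\le t/2$.

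The two lower bounds together prove the theorem. ∎

#### Proof of Theorem 4

*Upper bound.* By (4), it suffices to estimate $P$ with $L^1$ error below $\varepsilon/8$ and report the genes of estimated relevance above $\varepsilon/2$. The empirical distribution achieves this with $C_\varepsilon q^n$ samples.

For the other bound, let $N=n+h+1$. There are $e^{O(N\log N)}$ choices of graph, alphabets and fixed values. Rounding the $O(N)$ potential values to accuracy $c\varepsilon/N$ changes the law by at most $\varepsilon/100$. Now apply (F4).

*Lower bound.* Let $d\le m-1$ be large and put $K=\lceil e^{\lambda^2d/16}\rceil$. Draw a codebook of independent uniform words $w_1,\dots,w_K\in\{\pm1\}^d$ and spins $b_1,\dots,b_K$. To generate one sample, pick a uniform index $i$ and a uniform spin $W$. Let $(Y,X_1,X_S)$ consist of one copy of each coordinate of $(W,Wb_i,w_i)$. The other genes are isolated.

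If no index repeats, then $l$ samples are exactly uniform after averaging over the codebook. This mixture is therefore within $l^2/K$ of the uniform law $P_0^{\otimes l}$.

Decode $i$ as the unique index $\hat\imath$ with $\langle w_{\hat\imath},X_S\rangle>\lambda d/2$, choosing arbitrarily if there is no unique one. By Hoeffding's inequality, the average error probability is at most $Ke^{-\lambda^2d/8}=o(1)$. So all but an $o(1)$ fraction of codebooks have distinct words and error probability at most $1/4$. Restrict the prior to these. As $Y$ is uniform and independent of $X_S$,
$$\rho_1\ge\mathbb E[YX_1b_{\hat\imath}]\ge\lambda^2/2 .$$

It remains to realize these laws by networks. Before copying, the vector $z$ is uniform on $2K$ points. As in [25], add for each such point $y$ a variable $v_y\in\{0,1\}$ with potential
$$3d\,v_y\big(1-2\,\mathrm{dist}(z,y)\big),$$
where dist is Hamming distance. After recoding $v_y$ as a spin, this is an Ising model.

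Summing over the $v_y$ gives weight $1+e^{3d}$ on the support and $1$ elsewhere, up to a factor $\exp(2Ke^{-3d})$. The $L^1$ error is $O(1/K)$. Lemma 3 with $\delta=1/K$ now gives a binary network on at most $K^C$ nodes, again with error $O(1/K)$. By (4), it has $\rho_1>\lambda^2/4$.

By (6), success requires $l^2/K+O(l/K)+o(1)\ge1.6$, so $l\ge\sqrt K$. Take $d=\min\{m-1,\lfloor c\log h\rfloor\}$. If $m$ or $h$ is bounded, the claim follows from $l^*\ge1$. ∎

#### Proof of Theorem 5

Lemma 3 is only polynomially accurate, and a procedure with enough samples could exploit its error. We remove this possibility by splitting a secret into many shares, in the spirit of Yao's XOR lemma [26]. The shares are joined through an exact symmetry.

*Blocks.* Write the circuit in (F5) with NAND gates. For $0/1$ variables, $xy-2(x+y)(1-z)+3(1-z)$ vanishes if $z=\mathrm{NAND}(x,y)$ and is at least one otherwise. Penalize every gate in this way, with weight $k$ plus the number of wires. The resulting Ising model gives equal weight to all valid computations, and total probability at most $e^{-k}$ to invalid ones.

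Apply Lemma 3 with $L=k$ and $\delta=k^{-2}$. Let $p$ be the leaves copying $b$, and let $x$ be those copying the output. Denote their law by $R$. Let $R_0$ be the law of exact copies of a uniform valid computation.

Put $\sigma=p_1$ and $e=\sigma p$. With exact copies, $e$ depends only on the noise. Hence $R(e)\le\exp(\delta)R_0(e)$, while $R\ge\exp(-\delta)(1-\exp(-k))R_0$ pointwise. For large $k$,

$$R(\cdot\mid e)\ge\tfrac12R_0(\cdot\mid e)\quad\text{for every }e. \tag{9}$$

*The network.* Take $k$ such blocks, and hubs $0,\dots,k$ with $2k+1$ ports and accuracy $\delta$. For each $1\le t\le k$, insert $k$ parity gadgets. The three distinguished nodes of the $i$th are identified with a fresh port of hub $t-1$, the leaf $p^{(t)}_i$ of block $t$, and a fresh port of hub $t$.

Let $X_1$ be an unused port of hub $0$ and $Y$ an unused port of hub $k$. The other genes are $X_S=(x^{(1)},\dots,x^{(k)})$ and isolated spins. Choose $k$ to be a small power of $n$, so that the construction has at most $n^\gamma$ nodes apart from these isolated spins.

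*Gene 1 is relevant.* Replacing all ports and leaves by exact copies changes the law by a factor $\exp(O(k\delta))=1+o(1)$. Let $H_t$ be the spin copied by hub $t$. The gadgets then contribute
$$\prod_{t=1}^k\big(1+\kappa\lambda^3H_{t-1}b_tH_t\big)^k .$$
Its sum over the $H_t$ is constant, so the blocks keep their laws. With probability $1-o(1)$, all computations are valid, $H_0H_k=\prod_tb_t$, and majority votes on $X_S$ recover every circuit output.

The outputs determine the $b_t$, so some spin-valued function $g$ has $\mathbb E[YX_1g(X_S)]=\lambda^2-o(1)$. Flipping all the $H_t$ gives $\mathbb E[Y\mid X_S]=0$. By (4), the true network has $\rho_1\ge\lambda^2-o(1)$.

*The label is unpredictable.* Return to the true network. Let $v_t$ be the port vector of hub $t$ multiplied by $\sigma_1\cdots\sigma_t$. The hub laws are exactly flip-symmetric, and the signs cancel in every gadget factor. These factors therefore depend only on the $e_t$ and $v_t$.

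Condition on all the $e_t$ and $v_t$. The pairs $(\sigma_t,x^{(t)})$ are then independent, with laws $R(\cdot\mid e_t)$. Moreover, $X_1$ is constant and $Y=\pm\sigma_1\cdots\sigma_k$ with a fixed sign.

By (9), each pair can be regarded as drawn from $R_0(\cdot\mid e_t)$ with probability $1/2$, independently. Except with probability $2^{-k}$, at least one pair is drawn this way. In that block, $\sigma_t$ is $b$ times independent noise, and $x^{(t)}$ consists of copies of $\mathrm{Com}(b,r)$.

Fixing all other randomness turns a circuit with correlation $a$ with $Y$ into a circuit with correlation at least $|a|-2^{-k}$ with $b$. By (F5), every polynomial-size circuit on $X$ has correlation $n^{-\omega(1)}$ with $Y$.

*Contradiction.* Define $P_0$ by leaving the label node unmeasured and using a new isolated spin as the label. By Lemma 4, a successful procedure distinguishes the two networks with gap $0.8$. If it runs in polynomial time, replacing one sample at a time gives a polynomial-size circuit $D(y,x)$ that distinguishes single samples with gap at least $0.8/l$.

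Write $D(y,x)=D_0(x)+yD_1(x)$. The genes have the same law in both networks, so the gap equals $|\mathbb E[YD_1(X)]|$. This contradicts unpredictability. ∎

In Theorems 3–5 one may take $\varepsilon_0=\frac12\min\{\tau,\ c_0^2/8,\ \kappa^4c_0^4/2,\ \lambda^2/4\}$.
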